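# ON THE OPTIMAL COST OF EXCHANGE ALGORITHMS FOR POSTERIORS WITH INTRACTABLE NORMALIZING CONSTANTS

Claude

*Autonomous unpublished manuscript*

When a model contains an intractable normalizing constant, every Metropolis step for its parameter involves an unknown ratio of constants. Exchange algorithms cancel such ratios exactly by reassigning simulated draws among parameter values. We determine, up to logarithmic factors, how many draws they need to make a $k$-dimensional parameter nearly independent of its previous value. For the normal location family, every exchange algorithm needs at least order $(k/\log k)^{1/4}$ draws. We then construct an exchange algorithm that is exactly reversible for every exponential family with natural parameter space $\mathbb R^k$ and a normal prior. In equilibrium it reduces the dependence to $\delta$ with $O(\kappa k^{1/4}\log^5(k\kappa/\delta))$ draws, where $\kappa$ is a condition number. This bound assumes that Lipschitz functions of the sufficient statistic, possibly after adding normal noise, have uniformly bounded variance. The assumption holds for normal hierarchical models under any convex constraint.

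*Key words and phrases.* Bayesian computation, constrained parameter space, doubly intractable distribution, exchange algorithm, Hamiltonian Monte Carlo, lower bound, ratio of normalizing constants.

## 1. Introduction

Let $\mu$ be a measure on $\mathbb R^k$ and consider the exponential family

$$
P_\lambda(ds)=\frac{e^{\lambda\cdot s}}{c(\lambda)}\,\mu(ds),\qquad \lambda\in\mathbb R^k, \tag{1.1}
$$

where $0<c(\lambda)<\infty$ for every $\lambda$. A normal prior with precision $aI$ leads to the posterior

$$
\pi(\lambda)\propto\frac{\exp(\lambda\cdot t-a|\lambda|^2/2)}{c(\lambda)}. \tag{1.2}
$$

Here $t$ is the observed statistic plus $a$ times the prior mean. We allow $a=0$ when (1.2) is proper. The function $c$ cannot be evaluated, but we can obtain an independent *draw* from $P_\lambda$ at any $\lambda$ that we choose. Cost is measured throughout by the number of draws.

Chen and Shao (1997, Section 5.1) met this problem in hierarchical models with constrained parameters. There $c(\lambda)$ is an integral over the constraint set, and each Metropolis update of the hyperparameter calls for a new ratio $c(\lambda)/c(\lambda')$. They found the best sampling density for estimating one such ratio. We ask instead how cheaply the update itself can be made without altering the posterior.

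For a Markov kernel $K$ with invariant law $\pi$, put

$$
D(K)=\int\|K(\lambda,\cdot)-\pi\|\,\pi(d\lambda), \tag{1.3}
$$

where $\|\cdot\|$ is the total variation distance. Thus $D(K)$ is the distance between two consecutive states of the stationary chain and an independent pair.

We study exchange algorithms, a class defined in Section 3 by abstracting the cancellation device of Møller, Pettitt, Reeves and Berthelsen (2006) and Murray, Ghahramani and MacKay (2006). Our main result is that the optimal dimension exponent of this class is $1/4$.

* For $P_\lambda=N(\lambda,I)$ and $0\le a\le1$, every exchange algorithm with $D(K)\le1/2$ uses at least order $(k/\log k)^{1/4}$ draws (Theorem 3.1 and Corollary 4.1).
* There is an exchange algorithm that is reversible for every $\mu$ and that reaches $D(K)\le\delta$ with $O(\kappa k^{1/4}\log^5(k\kappa/\delta))$ draws under conditions (C1) and (C2) of Section 5. These are strong log-concavity of $\pi$, which is automatic when $a>0$, and a uniform variance bound for Lipschitz functions (Theorem 5.1).

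Section 2 reviews earlier methods and shows why a reversible chain that fixes its proposal before simulating needs order $k$ draws. Section 3 contains the lower bound and the new algorithm, and Section 4 compares the methods on the normal family. Applications and the general upper bound follow in Section 5, and Section 6 discusses the limits of the results. The letter $C$ denotes an absolute constant whose value may change.

## 2. Current Monte Carlo methods

We describe only the methods needed for comparison. Haran, Kang and Park (2026) give a wider survey.

### 2.1. Estimating the ratio

Chen and Shao (1997) proved that ratio importance sampling with $n$ observations has smallest asymptotic relative mean-square error $4\|P_\lambda-P_{\lambda'}\|^2/n$. This is at most $4/n$ in every dimension. However, the optimal sampling law is proportional to $|P_\lambda-P_{\lambda'}|$, which depends on the unknown ratio and is generally outside the family (1.1). Moreover, inserting an estimate into a Metropolis step generally changes the invariant law.

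### 2.2. Cancelling the ratio

Murray, Ghahramani and MacKay (2006) propose $\lambda'$, draw $T\sim P_{\lambda'}$, and try to interchange the roles of $\lambda$ and $\lambda'$. The product $c(\lambda)c(\lambda')$ is unchanged, so it cancels from the acceptance probability. Andrieu, Doucet, Yıldırım and Chopin (2018) give exact versions with several draws.

In these algorithms the proposal precedes the draws. The next lemma limits every reversible method of this form, whatever its acceptance rule. Zhang, Cooper and De Sa (2020) prove a bound of a similar kind for minibatch algorithms.

**LEMMA 2.1.** *Let $P_\lambda=N(\lambda+\eta,I)$, where $\eta$ is not known to the algorithm. Suppose that a transition proposes $\lambda'$ from a density $f(\lambda,\lambda')$ and then uses adaptively placed draws to choose between $\lambda$ and $\lambda'$. If it is reversible for (1.2) for every $\eta$, then its mean squared jump in equilibrium is at most eight times its expected number of draws.*

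PROOF. Fix $\eta$. Let $\rho_z$ and $\rho'_z$ be the acceptance probabilities for $\lambda\to\lambda'$ and $\lambda'\to\lambda$ when the shift is $\eta+z$. Let $n$ and $n'$ be the corresponding expected numbers of draws at $z=0$. For almost every pair with $\pi(\lambda)f(\lambda,\lambda')\rho_0>0$ and every rational $z$, detailed balance gives

$$
\log(\rho_z/\rho_0)-\log(\rho'_z/\rho'_0)=-z\cdot(\lambda'-\lambda).
$$

The Kullback–Leibler divergence between the laws of the draws under $\eta$ and $\eta+z$ is $n|z|^2/2$. It dominates the squared Hellinger distance, so $(\sqrt{\rho_z}-\sqrt{\rho_0})^2\le n|z|^2/2$, and likewise for $\rho'$. Letting $z\to0$ with direction tending to that of $\lambda'-\lambda$, we get

$$
|\lambda'-\lambda|^2\le\Big(\sqrt{2n/\rho_0}+\sqrt{2n'/\rho'_0}\Big)^2\le 4n/\rho_0+4n'/\rho'_0 .
$$

Multiply by $\pi(\lambda)f(\lambda,\lambda')\rho_0=\pi(\lambda')f(\lambda',\lambda)\rho'_0$ and integrate. □

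### 2.3. Gradient methods

A draw from $P_\lambda$ is an unbiased estimate of $\nabla\log c(\lambda)$. Alquier, Friel, Everitt and Boland (2016) use this fact in Langevin algorithms. Stoehr, Benson and Friel (2019) use it in an inexact form of the Hamiltonian method of Duane, Kennedy, Pendleton and Roweth (1987). The high-accuracy stochastic gradient sampler of Chen, Chewi, Daskalakis and Rakhlin (2026) also applies. Its bound contains the squared norm of the gradient noise, which here is of order $k$.

With exact gradients, Hamiltonian Monte Carlo has cost of order $k^{1/4}$ on smooth product targets [Beskos, Pillai, Roberts, Sanz-Serna and Stuart (2013)]. Well-conditioned targets can even be sampled to fixed accuracy with $k^{o(1)}$ exact queries [OpenAI (2026)]. Neither result applies when $c$ is unknown. We know of no published exchange algorithm with a proved cost $o(k)$, and of no earlier lower bound for the whole class.

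## 3. A new exchange identity and theory

Call a random sequence $(\lambda_0,\lambda_1,T_1,\dots,\lambda_n,T_n)$ a *run* if $\lambda_0\sim\pi$ and

$$
T_i\mid(\lambda_0,\dots,\lambda_i,T_1,\dots,T_{i-1})\sim P_{\lambda_i},\qquad 1\le i\le n. \tag{3.1}
$$

Any adaptive algorithm that starts in equilibrium and makes $n$ draws produces a run. We call it an *exchange algorithm* if it also chooses permutations $\sigma$ of $\{0,\dots,n\}$ and $\tau$ of $\{1,\dots,n\}$ such that

$$
(\lambda_{\sigma(0)},\lambda_{\sigma(1)},T_{\tau(1)},\dots,\lambda_{\sigma(n)},T_{\tau(n)}) \tag{3.2}
$$

is again a run, and returns $\lambda'=\lambda_{\sigma(0)}$. The permutations may be random and may depend on all the draws. In particular, $\lambda'\sim\pi$. The algorithm of Murray, Ghahramani and MacKay is the case $n=1$.

REMARK 3.1. The definition expresses the cancellation of the constants. Replace $\mu$ by $r\mu$, with normalizing function $c_r$, and leave the algorithm unchanged. The law of the run is multiplied by a constant times

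$$
\prod_{i=1}^n r(T_i)\prod_{i=0}^n\frac{c(\lambda_i)}{c_r(\lambda_i)}.
$$

This factor is invariant under $\sigma$ and $\tau$, so (3.2) is a run for $r\mu$ as well. Hence an exchange algorithm for an unconstrained model stays exact under any constraint of positive measure for which the posterior is proper, without being told the constraint.

REMARK 3.2. The definition extends to a state $(\lambda,u)$ with an auxiliary variable $u$. Both runs then start from the joint equilibrium law, and the conditioning in (3.1) includes the initial $u$. A move of $u$ alone that preserves this law is an exchange algorithm with $n=0$.

The class is closed under composition. Indeed, given the intermediate state, the rearranged run of the first algorithm is independent of everything that the second one does. Therefore the rearranged run of the second, followed by the draws of the rearranged run of the first, is a run. It has the same parameter values and draws as the composite algorithm.

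We begin with the lower bound. We use the inequalities of Laurent and Massart (2000): for $u>0$,

$$
P(\chi^2_d\ge d+2\sqrt{du}+2u)\le e^{-u},\qquad P(\chi^2_d\le d-2\sqrt{du})\le e^{-u}. \tag{3.3}
$$

**THEOREM 3.1.** *Let $P_\lambda=N(\lambda,I)$. Consider an exchange algorithm with $n$ draws for which $(\sigma,\tau)$ takes at most $N$ values. Then, for every $u>0$,*

$$
P\big(|\lambda'-\lambda_0|^2>8n^{3/2}\sqrt{ku}+12nu\big)\le3Ne^{-u}. \tag{3.4}
$$

*One can always take $N=(n+1)^{2n}$.*

PROOF. Put $\xi_j=T_j-\lambda_j$ and $\xi^*_i=T_{\tau(i)}-\lambda_{\sigma(i)}$. By the definition of a run, each of these two sequences is i.i.d. $N(0,I)$.

Fix a possible value $(\sigma_0,\tau_0)$. If $\sigma_0(0)=0$ there is no move, so assume otherwise. Define a permutation $\varphi$ of $\{0,\dots,n\}$ by $\varphi(0)=\sigma_0(0)$ and $\varphi(j)=\sigma_0(\tau_0^{-1}(j))$ for $j\ge1$. This rearrangement transfers $T_j$ from $\lambda_j$ to $\lambda_{\varphi(j)}$.

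List $\varphi(0),\varphi^2(0),\dots$, stopping just before the return to $0$. Cut the list into blocks $B_1,\dots,B_m$ by starting a new block at every entry smaller than all earlier entries. Let $j_r$ be the first entry of $B_r$, let $j_{m+1}=0$, and put $n_r=|B_r|$. Then

$$
j\ge j_r>j_{r+1}\quad\text{for all }j\in B_r. \tag{3.5}
$$

Define, on the whole probability space,

$$
d_r=\lambda_{j_{r+1}}-\lambda_{j_r},\qquad \Xi_r=\sum_{j\in B_r}\xi_j,\qquad \Xi^*_r=\sum_{j\in B_r}\xi^*_{\tau_0^{-1}(j)},
$$

$$
X=\sum_r\frac{|\Xi_r|^2}{n_r},\quad X^*=\sum_r\frac{|\Xi^*_r|^2}{n_r},\quad Q=\sum_r\frac{|d_r|^2}{n_r},\quad M=\sum_r\frac{\Xi_r\cdot d_r}{n_r}.
$$

Both $X$ and $X^*$ have the $\chi^2_{mk}$ distribution. By (3.5), the coefficient of $\xi_j$ in $M$ is determined before $T_j$ is drawn. The squared norms of these coefficients add up to $Q$, so $E\exp(M/2-Q/8)=1$. Therefore, outside an event of probability $3e^{-u}$,

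$$
X^*-X\le4\sqrt{nku}+2u,\qquad 2M\le Q/2+4u. \tag{3.6}
$$

On the event $(\sigma,\tau)=(\sigma_0,\tau_0)$, telescoping along a block gives $\Xi_r^*=\Xi_r-d_r$. Hence $Q=X^*-X+2M$, and (3.6) yields $Q\le8\sqrt{nku}+12u$. On the same event, the Cauchy–Schwarz inequality gives $|\lambda'-\lambda_0|^2=|\sum_r d_r|^2\le nQ$. Summing over the $N$ values proves (3.4). Finally, $(n+1)!\,n!\le(n+1)^{2n}$. □

We next construct an algorithm that nearly attains this bound. For the rest of the section, take $t=0$ and $a=1$, write $x$ for $\lambda$, and denote the target by

$$
\nu(x)\propto e^{-|x|^2/2}/c(x). \tag{3.7}
$$

Add a velocity $v\sim N(0,I)$. Fix $0<\varepsilon\le\pi/2$ and put $h=1-\cos\varepsilon$. For $s\in\mathbb R^k$, let

$$
g=x\cos\varepsilon+v\sin\varepsilon,\qquad x'=g-hs,\qquad v'=v\cos\varepsilon-(x+s)\sin\varepsilon. \tag{3.8}
$$

Then $(x'+s,v')$ is a rotation of $(x+s,v)$. For fixed $s$, the map $(x,v)\mapsto(x',-v')$ is a volume-preserving involution, and it turns $g=x'+hs$ into $x+hs$. Since rotations preserve length, we have the identity

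$$
e^{-(|x|^2+|v|^2)/2}\,e^{(x'+hs)\cdot s}=e^{-(|x'|^2+|v'|^2)/2}\,e^{(x+hs)\cdot s}. \tag{3.9}
$$

Thus, if $s$ is drawn at the look-ahead point $g$, the unnormalized densities of the move and its reverse agree exactly. The constants left over are $c(x)/c(x+hs)$ and $c(x'+hs)/c(x')$. They compare points whose distance is of order $\varepsilon^2$, although the move is of order $\varepsilon$.

To cancel them we use several draws at each of the four points. Let $R\ge1$, and let $I_1,I_2,I_3,I_4$ be disjoint sets of nonzero labels, of sizes $R,R,R+1,R+1$. We use three operations on functions of labeled draws:

* $\mathcal N$ averages over the permutations of $I_1$ and the permutations of $I_2\cup\{0\}$;
* $\mathcal S$ averages over the permutations of $I_1\cup I_3$ and the permutations of $I_2\cup I_4$;
* $\iota$ is an involution of the labels that fixes $0$ and interchanges $I_1$ with $I_2$ and $I_3$ with $I_4$.

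A *weight* is a positive function $w$ of the draws with labels in $\{0\}\cup I_1\cup I_2$ that is symmetric within $I_1$ and within $I_2$ and satisfies $\mathcal Nw=1$. Writing $T_I=\sum_{i\in I}T_i$, define

$$
\Psi=\frac h2\,T_0\cdot(T_{I_3}-T_{I_1}+T_{I_2}-T_{I_4}),\qquad F=\mathcal S(we^{\Psi}). \tag{3.10}
$$

SELECTIVE EXCHANGE STEP. Start from $(x,v)$.

1. Make $R$ draws at $x$, labeled by $I_1$, and $R+1$ draws at $g$.
2. Select one of the draws at $g$ as $s=T_0$, and label the others by $I_2$. Each candidate has probability $w/(R+1)$, where $w$ is evaluated with that candidate as $T_0$.
3. Compute (3.8). Make $R+1$ draws at $x+hs$, labeled by $I_3$, and $R+1$ draws at $x'$, labeled by $I_4$.
4. Move to $(x',v')$ with probability $\min(1,\iota F/F)$. Otherwise move to $(x,-v)$.

The reversal of the velocity on rejection follows Horowitz (1991). Selecting among candidates is familiar from Liu, Liang and Wong (2000), although it serves a different purpose here.

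Let $H$ be the kernel that generates $v$, performs $L$ such steps and returns the position. Let $U$ be the same kernel with every step accepted.

**THEOREM 3.2.** *For every $\mu$, every weight $w$ and all $\varepsilon$ and $L$, the kernel $H$ is reversible for $\nu$ and is an exchange algorithm with $L(4R+3)$ draws.*

PROOF. Start from equilibrium, and let $\omega$ consist of $x$, $v$ and the labeled draws of one step. With respect to $dx\,dv\prod_i\mu(dT_i)$, its density is $f_0W$, where $W=we^\Psi$ and

$$
f_0\propto\frac{e^{-(|x|^2+|v|^2)/2+(x'+hs)\cdot s}\;
e^{(x+hs/2)\cdot T_{I_1\cup I_3}+(x'+hs/2)\cdot T_{I_2\cup I_4}}}
{\{c(x)\,c(x')\,c(x+hs)\,c(x'+hs)\}^{R+1}} .
$$

Let $\mathcal G$ be the group over which $\mathcal S$ averages. Let $\Theta$ replace $(x,v)$ by $(x',-v')$ and relabel by $\iota$. The function $f_0$ is invariant under $\mathcal G$, and by (3.9) also under $\Theta$. The maps in $\mathcal G\Theta$ preserve the reference measure, and this set of maps is closed under inversion.

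On rejection put $\omega^*=\omega$. On acceptance obtain $\omega^*$ from $\omega$ by a map in $\mathcal G\Theta$, chosen with probability proportional to $W(\omega^*)$. Then $F(\omega^*)=\iota F(\omega)$, and the density of an accepted pair is

$$
\frac{f_0(\omega)\,W(\omega)\,W(\omega^*)}{|\mathcal G|\max\{F(\omega),F(\omega^*)\}} .
$$

This is symmetric, so $(\omega,\omega^*)$ and $(\omega^*,\omega)$ have the same law.

The two records contain the same draws. Each contains the four parameter values $R+1$ times, counting the starting point. Inserting $T_0$ at a uniformly random place among the draws labeled by $I_2$ turns either record into a run. Hence the transition $J$ from the starting state of $\omega$ to that of $\omega^*$ is a reversible exchange algorithm.

One step is $J$ followed by the sign change $\Phi$ of the velocity. Remark 3.2 now shows that $H$ is an exchange algorithm. If $\Pi$ denotes averaging over $v$, then $H=\Pi(J\Phi)^L\Pi$. Since $\Pi\Phi=\Phi\Pi=\Pi$, this equals its adjoint $\Pi(\Phi J)^L\Pi$. □

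Each rejection reverses the motion, so rejections must be rare over a whole trajectory. The next theorem shows that the selection can remove them to any order. Put $\Gamma_{ij}=hT_i\cdot T_j$ for $i\ne j$, and

$$
\operatorname{osc}=\max_{i\ne j}\Gamma_{ij}-\min_{i\ne j}\Gamma_{ij}.
$$

**THEOREM 3.3.** *Let $q\ge1$ be an integer and let $R=4q$. There is a weight $w$, depending only on $q$ and the $\Gamma_{ij}$, such that $2/3\le w\le4/3$ and*

$$
|\iota F/F-1|\le4^{-q}\quad\text{whenever}\quad \operatorname{osc}\le\frac1{320q^2}. \tag{3.11}
$$

Appendix A constructs $w$ by a finite recursion.

REMARK 3.3. Let $\bar T_1$ and $\bar T_2$ be the averages over $I_1$ and $I_2$. To first order one may take $w=1-h\bar T_1\cdot(T_0-\bar T_2)$. This tilts the selected draw as if it had been made at $g-h\bar T_1$. Drawing at that point would introduce a new normalizing constant, whereas selecting among existing draws does not.

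**THEOREM 3.4.** *Let $q\ge1$ be an integer and let $\bar k\ge k+q$. Suppose that $|\nabla\log c(0)|^2\le\bar k$ and that*

$$
\operatorname{Var}_{P_x}f\le\frac1{40\sqrt q}\quad\text{for all }x\text{ and all 1-Lipschitz }f. \tag{3.12}
$$

*Use the weight of Theorem 3.3, $L=\lceil C_1q^{5/4}\bar k^{1/4}\rceil$ and $\varepsilon=\pi/(2L)$, where $C_1$ is a sufficiently large absolute constant. Then $H^{q+1}$ uses at most $Cq^{13/4}\bar k^{1/4}$ draws, and*

$$
D(H^{q+1})\le Cq^5\bar k\,e^{-q}, \tag{3.13}
$$

$$
\|U^{q+1}(x,\cdot)-\nu\|\le Cq^5\bar k\,(1+|x|/\sqrt{\bar k})\,e^{-q}\quad\text{for all }x. \tag{3.14}
$$

For the proof, see Appendix B.

## 4. A simple example

Let $P_\lambda=N(\lambda,I)$, $0\le a\le1$ and $k\ge16$. The posterior is normal with covariance $I/(1+a)$. By (3.3), two independent posterior observations satisfy

$$
P(|\lambda-\lambda'|^2\le k/2)\le e^{-k/16}\le e^{-1}. \tag{4.1}
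$$

**COROLLARY 4.1.** *In this example, let $K$ be an exchange algorithm with $n$ draws and at most $N$ possible rearrangements. If $D(K)\le1/2$, then*

$$
n^3\log(30N)>k/400. \tag{4.2}
$$

*In particular, $n^4\log(n+1)>k/2800$ for every exchange algorithm with $D(K)\le 1/2$.*

PROOF. Put $u=\log(30N)$ and suppose that $n^3u\le k/400$. Then $8n^{3/2}\sqrt{ku}+12nu\le0.43k$. Theorem 3.1 and (4.1) give $D(K)\ge0.9-e^{-1}>1/2$, a contradiction. For the last assertion, take $N=(n+1)^{2n}$, for which $u\le7n\log(n+1)$. □

For a stationary reversible chain, the spectral theorem and the inequality $1-z^m\le m(1-z)$ on $[-1,1]$ show that the mean squared displacement in $m$ steps is at most $m$ times that in one step. By (4.1), $D(K^m)\le1/2$ forces this displacement to be at least $k/16$. A chain covered by Lemma 2.1 therefore needs at least $k/128$ draws on average. Table 1 collects the bounds, including the upper bound of Theorem 5.1, which applies here with $\kappa\le2$.

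TABLE 1. *Number of draws for dependence at most $1/2$ in the normal example*

| Index | Method | Order of the number of draws |
|---|---|---|
| 1 | Reversible chain with the proposal fixed before the draws (Lemma 2.1) | at least $k$ |
| 2 | Exchange algorithm with a single test of one prescribed rearrangement ($N=2$) | at least $k^{1/3}$ |
| 3 | Any exchange algorithm | at least $(k/\log k)^{1/4}$ |
| 4 | Selective exchange | at most $k^{1/4}\log^5k$ |

By (4.2), an exchange algorithm with $n=k^{1/4+o(1)}$ must choose among $\exp(k^{1/4-o(1)})$ rearrangements. So a large choice of rearrangements is necessary for the optimal exponent.

## 5. Applications and implementation

We return to (1.2) and impose two conditions.

**(C1)** The function $V=-\log\pi$ is $\alpha$-strongly convex, where $\alpha>0$ and $\alpha\ge a$.

**(C2)** There are $\beta>0$ and $b\in[0,\beta]$ such that $\operatorname{Var}f(T+\sqrt b\,Z)\le\beta$ for all $\lambda$ and all 1-Lipschitz $f$. Here $T\sim P_\lambda$ and $Z\sim N(0,I)$ are independent.

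Put $\kappa=1+\beta/\alpha$. Since $\log c$ is convex, (C1) holds with $\alpha=a$ whenever $a>0$.

We use the following standard facts [Brascamp and Lieb (1976); Bakry, Gentil and Ledoux (2014)]. If $X$ has density $e^{-V}$ on a convex set, $V$ is $\alpha$-strongly convex and $f$ is 1-Lipschitz, then

$$
\operatorname{Var}f(X)\le1/\alpha,\qquad P\big(f(X)-Ef(X)>\sqrt{2u/\alpha}\big)\le e^{-u}. \tag{5.1}
$$

If $V$ is also smooth on $\mathbb R^k$ with minimizer $x^\circ$, integration by parts gives $E|X-x^\circ|^2\le k/\alpha$.

### 5.1. Applications

First consider the normal case of the constrained hierarchical model of Chen and Shao (1997). Given $\lambda$, let $\theta$ have the $N(\lambda,I)$ distribution restricted to a convex set $S$ with nonempty interior, such as $\{\theta_1\le\dots\le\theta_k\}$. Give $\lambda$ a normal prior with precision $aI$, where $a>0$.

The full conditional of $\lambda$ is (1.2) with $\mu(ds)=1_S(s)e^{-|s|^2/2}ds$. By (5.1), condition (C2) holds with $b=0$ and $\beta=1$. We may therefore take $\kappa=1+1/a$, however small the probability of $S$ may be. A Gibbs sampler that updates $\lambda$ by the scheme below leaves the joint posterior exactly invariant.

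Second, let $T\in\{0,1\}^k$, as in Ising and other binary random field models, and suppose that $\operatorname{Cov}_\lambda T\preceq\beta_1I$ for all $\lambda$. Since $|T|^2$ is linear in $T$, the law of $T$ given $Y=T+\sqrt b\,Z$ belongs to (1.1). The Hessian of the negative log density of $Y$ is $I/b-\operatorname{Cov}(T\mid Y)/b^2$. For $b=2\beta_1$ this is at least $I/(4\beta_1)$, so (C2) holds with $\beta=4\beta_1$.

### 5.2. Implementation

We reduce (1.2) to (3.7) by the normal data augmentation of Lee, Shen and Tian (2021). Fix an integer $q\ge1$ and a number $\bar k\ge k+q$, and put

$$
\gamma=a+41\sqrt q\,\beta,\qquad \Lambda=\gamma+a-b,\qquad n_0=1+\lceil82\,q^{3/2}\kappa\rceil .
$$

EXACT SCHEME. Repeat the following round $n_0$ times.

1. Generate $y\sim N(\lambda,I/\gamma)$ and pass to the coordinate $x=\sqrt\Lambda\,(\lambda-y)$.
2. Apply the kernel $H^{q+1}$ of Theorem 3.4 to $x$. To make a draw at a point $z$, put $\lambda_z=y+z/\sqrt\Lambda$, generate $T\sim P_{\lambda_z}$ and $\zeta\sim N(b\lambda_z,bI)$ independently, and use
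$$
s=\{T+\zeta-t+(a-b)y\}/\sqrt\Lambda. \tag{5.2}
$$
3. Set $\lambda=y+x/\sqrt\Lambda$.

INITIALIZATION SCHEME. Proceed in the same way with $U$ in place of $H$.

**THEOREM 5.1.** *Let $0<\delta\le1/2$ and $q=\lceil C_2\log(k\kappa/\delta)\rceil$. The following statements hold for suitable absolute constants $C_2$ and $C_3$.*

(i) *For every $\mu$ for which (1.2) is proper, the kernel $K$ of the exact scheme is reversible for $\pi$ and is an exchange algorithm. This is so whether or not the inputs $\alpha,\beta,b$ satisfy the bounds in* (C1) *and* (C2).

(ii) *Under* (C1) *and* (C2), *the choice $\bar k=70(k+q)$ gives $D(K)\le\delta$ with at most*

$$
C\,\kappa\,k^{1/4}\log^5(k\kappa/\delta)
$$

*draws.*

(iii) *Under* (C1) *and* (C2), *start the initialization scheme within distance $\sqrt{k/\alpha}$ of the posterior mode, and take $\bar k=C_3\kappa(k+q)$. Its output is within $\delta$ of $\pi$ in total variation, and it uses at most $C\kappa^{5/4}k^{1/4}\log^5(k\kappa/\delta)$ draws.*

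For the proof, see Appendix C.

## 6. Concluding remarks

For posteriors satisfying (C1) and (C2) with bounded $\kappa$, the worst-case cost of the best exchange algorithm is $k^{1/4}$ up to logarithmic factors. The upper bound comes from letting the draws steer the proposal and choosing among them so that the remaining ratios cancel to high order. The lower bound comes from following the cycle along which the draws are reassigned.

The lower bound concerns exchange algorithms and counts all their draws, including any made in advance. It does not restrict approximate samplers, exact methods outside the class, or the average cost when stored draws serve many posterior samples. The upper bound counts draws only. Apart from forming the inner products, the arithmetic needed for $w$ and $F$ depends on $q$ alone, but it grows quickly with $q$. We have not determined the sharp logarithmic factors or the sharp dependence on $\kappa$.

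## APPENDIX A

**Proof of Theorem 3.3.** A *monomial of degree $j$* will mean a product of $j$ differences $\Gamma_{i_1i_2}-\Gamma_{i_3i_4}$. The *mass* of a given linear combination of monomials is the sum of the absolute values of its coefficients. Mass is submultiplicative and does not increase under averaging over labels. Pairing each label with its image under $\iota$ represents $\Psi$ with degree 1 and mass $(2R+1)/2\le5q$.

We first prove the following claim. *For every monomial $M$ of degree $1\le j\le q$ there is a combination $u$ of monomials of degree $j$, with labels in $\{0\}\cup I_1\cup I_2$ and mass at most $8q$, such that*

$$
\mathcal Nu=0,\qquad(1-\iota)\,\mathcal S(u+M)=0. \tag{A.1}
$$

Let $A$ be the set of labels in $M$, so that $|A|\le4q=R$. A *coloring* is a map $\chi:A\to\{-1,0,1\}$ with at most one zero. Let $M_\chi$ be obtained from $M$ by an injective renaming that sends labels of color $-1$ into $I_1$, those of color $1$ into $I_2$, and the label of color $0$, if any, to $0$. Neither $\mathcal SM_\chi$ nor $\mathcal NM_\chi$ depends on the renaming chosen.

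We have $\iota\mathcal SM_\chi=\mathcal SM_{-\chi}$. Hence $\phi(\chi)=(1-\iota)\mathcal SM_\chi$ satisfies $\phi(-\chi)=-\phi(\chi)$. Also $\mathcal SM=\mathcal SM_{\chi_0}$, where $\chi_0$ gives color $-1$ to labels in $I_1\cup I_3$, color $1$ to labels in $I_2\cup I_4$, and color $0$ to the label $0$.

There is a sequence of colorings $\chi_0,\chi_1,\dots,\chi_r=-\chi_0$, with $r\le2|A|$, in which each move changes one color between $0$ and $\pm1$. If $\chi_0$ has no zero, reverse the colors one at a time, passing through $0$. If it has a zero, first change it to $1$, then reverse the other colors, and finally restore it.

Define

$$
u_i=\begin{cases}M_{\chi_i}-M_{\chi_{i-1}},&\text{if move $i$ is between $0$ and $1$},\\
M_{-\chi_{i-1}}-M_{-\chi_i},&\text{if move $i$ is between $0$ and $-1$}.\end{cases}
$$

In both cases the two monomials differ by permutations of $I_1$ and of $I_2\cup\{0\}$, so $\mathcal Nu_i=0$. In both cases $(1-\iota)\mathcal Su_i=\phi(\chi_i)-\phi(\chi_{i-1})$, and these differences add up to $-2\phi(\chi_0)$. Thus $u=\frac12\sum_iu_i$ satisfies (A.1) and has mass at most $r\le8q$. This proves the claim. By averaging, we may also take $u$ symmetric within $I_1$ and within $I_2$.

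Now put $w_0=1$. For $j=1,\dots,q$ in turn, let

$$
r_j=\sum_{i<j}w_i\,\frac{\Psi^{j-i}}{(j-i)!}, \tag{A.2}
$$

and obtain $w_j$ by applying the claim linearly to the monomials of $r_j$. Then

$$
\mathcal Nw_j=0,\qquad(1-\iota)\,\mathcal S(w_j+r_j)=0. \tag{A.3}
$$

For $j>q$ put $w_j=0$ and define $r_j$ by (A.2).

Let $\rho=80q^2$. If each $w_i$ with $i<j$ has mass at most $\rho^i$, then $r_j$ has mass at most

$$
\rho^j(e^{5q/\rho}-1)\le\rho^j/(8q). \tag{A.4}
$$

Hence $w_j$ has mass at most $\rho^j$, and by induction both bounds hold for all $j\ge1$.

Set $w=\sum_{j=0}^qw_j$ if the oscillation of the $\Gamma_{ij}$ over the labels $\{0\}\cup I_1\cup I_2$ is at most $1/(4\rho)$, and set $w=1$ otherwise. The condition is symmetric in these labels, so $\mathcal Nw=1$. Moreover, $|w-1|\le\sum_{j\ge1}4^{-j}=1/3$.

Suppose that $\operatorname{osc}\le1/(4\rho)$. Then the polynomial formula for $w$ applies under every relabeling, and $|\Psi|\le1/64$, so $F\ge1/2$. Since $we^\Psi=1+\sum_{j\ge1}(w_j+r_j)$, equations (A.3) and (A.4) give

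$$
|F-\iota F|\le2\sum_{j>q}\frac{4^{-j}}{8q}\le\frac{4^{-q}}{12}.
$$

This proves (3.11). □

## APPENDIX B

**Proof of Theorem 3.4.** The number of draws is $(q+1)L(16q+3)$, which has the stated order.

Put $\beta_0=1/(40\sqrt q)$ and $m=\nabla\log c$. Applying (3.12) to linear functions gives $0\preceq\nabla^2\log c\preceq\beta_0I$. Consequently $m$ is 1-Lipschitz, and for $T\sim P_x$ and $\xi=T-m(x)$,

$$
Ee^{u\cdot\xi}\le e^{|u|^2/2},\qquad \mathrm{KL}(P_x,P_{\tilde x})\le\beta_0|x-\tilde x|^2/2. \tag{B.1}
$$

Integrating the first inequality over $u\sim N(0,I/2)$ gives $Ee^{|\xi|^2/4}\le2^{k/2}$. Therefore

$$
P(|\xi|^2>4\bar k)\le e^{-q},\qquad P(|u\cdot\xi|>|u|\sqrt{2q})\le2e^{-q}. \tag{B.2}
$$

*Step 1: rejections.* Consider one step from equilibrium. All bounds in this step hold simultaneously outside an event of probability $Cq^2e^{-q}$.

The potential $|x|^2/2+\log c(x)$ is 1-strongly convex, so its minimizer has norm at most $|m(0)|\le\sqrt{\bar k}$. By (5.1) and (B.2), the vectors $x$ and $v$, the four parameter values, the values of $m$ at them, and all the draws have norm at most $C\sqrt{\bar k}$.

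Let $\hat x$ be the position at time $\varepsilon$ of the solution of $\ddot x_u=-x_u-m(x_u)$ started from $(x,v)$. This Hamiltonian flow preserves volume and energy, so $\hat x\sim\nu$. Gronwall's inequality gives $|m(x_u)|\le C\sqrt{\bar k}$ for $u\le\varepsilon$, and hence

$$
|\hat x-g|=\Big|\int_0^\varepsilon\sin(\varepsilon-u)\,m(x_u)\,du\Big|\le Ch\sqrt{\bar k}.
$$

Applying (5.1) to $\pm|m|$ at $x$ and at $\hat x$ gives $\big||m(\hat x)|-|m(x)|\big|\le2\sqrt{2q}$. With $\Delta=\sqrt{\bar kq}+h\bar k$, it follows that

$$
\big||m(g)|^2-|m(x)|^2\big|\le C\Delta .
$$

Also $|m(g)-m(x)|^2\le|g-x|^2\le2h(|x|^2+|v|^2)\le C\Delta$. Thus the three numbers $|m(x)|^2$, $m(x)\cdot m(g)$ and $|m(g)|^2$ lie within $C\Delta$ of one another.

Number the draws in the order in which they are made, and write $T_i=m(p_i)+\xi_i$, where $p_i$ is the parameter value used. Let $\bar m_i=m(x)$ for a draw at $x$ or $x+hs$, and $\bar m_i=m(g)$ for a draw at $g$ or $x'$. Then $|m(p_i)-\bar m_i|\le h|s|$. For $i<j$,

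$$
T_i\cdot T_j-\bar m_i\cdot\bar m_j
=T_i\cdot\xi_j+\xi_i\cdot\bar m_j+T_i\cdot\{m(p_j)-\bar m_j\}+\{m(p_i)-\bar m_i\}\cdot\bar m_j .
$$

In each of the first two terms, the vector multiplying $\xi$ is determined before that draw is made. By (B.2), these terms are at most $C\sqrt{\bar kq}$ in absolute value. The last two are at most $Ch\bar k$. There are at most $Cq^2$ pairs, so $\operatorname{osc}\le Ch\Delta$.

Since $h\le\varepsilon^2/2$, we have $h\sqrt{\bar kq}\le2/(C_1^2q^2)$, and $h^2\bar k\le(h\sqrt{\bar kq})^2$. For large $C_1$ this makes $\operatorname{osc}\le1/(320q^2)$. By Theorem 3.3, the step is rejected with probability at most $Cq^2e^{-q}$.

Every step preserves equilibrium, and $H$ and $U$ agree until the first rejection. Hence

$$
\|\nu-\nu U^{q+1}\|\le\int\|H^{q+1}(x,\cdot)-U^{q+1}(x,\cdot)\|\,\nu(dx)\le Cq^3Le^{-q}. \tag{B.3}
$$

The next two steps combine contraction with a final coupling in total variation, as Bou-Rabee and Eberle (2023) do for exact gradients.

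*Step 2: contraction of $U$.* Let $\bar P_z$ be the law of the selected draw when the state is $z=(x,v)$. Since $w\le4/3$, we have $\bar P_z\le\frac43P_g$. Thus $\operatorname{Var}_{\bar P_z}f\le4\beta_0/3$ for every 1-Lipschitz $f$.

The selection rule does not involve $z$. The derivative of $\int f\,d\bar P_z$ in a unit direction is therefore the covariance of $f(s)$ with the score of the first $2R+1$ draws. That score has variance at most $(2R+1)\beta_0\le9q\beta_0$. So the derivative is at most $\sqrt{12q}\,\beta_0\le1/10$ in absolute value. By Kantorovich duality, draws from $\bar P_z$ and $\bar P_{\tilde z}$ can be coupled with $E|s-\tilde s|\le|z-\tilde z|/10$.

Run two trajectories of $U$ from $x$ and $\tilde x$ with the same initial velocity, using this coupling. By (3.8), each step rotates the difference of the states by $\varepsilon$ and adds a vector of norm $\sqrt{2h}\,|s-\tilde s|\le\varepsilon|s-\tilde s|$. The expected distance after $j$ steps is thus at most $(1+\varepsilon/10)^j|x-\tilde x|$.

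The total rotation is $\pi/2$, so the initial difference contributes nothing directly to the final position. Therefore

$$
E|x_L-\tilde x_L|\le\sum_{j<L}\frac\varepsilon{10}\Big(1+\frac\varepsilon{10}\Big)^j|x-\tilde x|
\le(e^{\pi/20}-1)|x-\tilde x|\le e^{-1}|x-\tilde x|. \tag{B.4}
$$

*Step 3: total variation.* For the same reason, the final position under $U$ is a function of the initial velocity and the selected draws alone. Given the same velocity and the same earlier draws and selections, trajectories from $x$ and $\tilde x$ have states at distance exactly $|x-\tilde x|$.

Only the first $2R+1$ draws of each step affect $U$. By the chain rule and (B.1), the divergence between the laws of the two histories is at most $9qL\beta_0|x-\tilde x|^2/2$. Pinsker's inequality gives

$$
\|U(x,\cdot)-U(\tilde x,\cdot)\|\le\sqrt{qL}\,|x-\tilde x|. \tag{B.5}
$$

Apply (B.4) $q$ times and then (B.5), with $\tilde x\sim\nu$. Since $E|\tilde x|\le2\sqrt{\bar k}$,

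$$
\|U^{q+1}(x,\cdot)-\nu U^{q+1}\|\le\sqrt{qL}\,e^{-q}(|x|+2\sqrt{\bar k}).
$$

Together with (B.3), this proves (3.14). Integrating (3.14) against $\nu$ and using (B.3) again proves (3.13). □

## APPENDIX C

**Proof of Theorem 5.1.** The definitions give

$$
\max(40\sqrt q\,\beta,\ a+\beta)\le\Lambda\le2\gamma,\qquad \gamma/\alpha\le41\sqrt q\,\kappa. \tag{C.1}
$$

*Part* (i). At a parameter $\lambda$, the pair $(T,\zeta)$ has density $e^{\lambda\cdot(T+\zeta)}/\{c(\lambda)e^{b|\lambda|^2/2}\}$ with respect to $\mu\otimes N(0,bI)$. For fixed $y$, the variable (5.2) therefore follows an exponential family in $x$ whose normalizing function is

$$
c_y(x)=c(\lambda_x)\exp\Big[\frac b2|\lambda_x|^2+\frac{x\cdot\{(a-b)y-t\}}{\sqrt\Lambda}\Big].
$$

Substitution into $\pi(\lambda)e^{-\gamma|\lambda-y|^2/2}$ shows that the conditional law of $x$ given $y$ is $\nu_y(x)\propto e^{-|x|^2/2}/c_y(x)$.

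A round thus generates $y$ and applies a kernel that is reversible for the conditional law given $y$. Such a round is reversible for $\pi$, and so is its $n_0$th power. The proof of Theorem 3.2 applies with the pairs $(T,\zeta)$ permuted as wholes. Remark 3.2 then shows that $K$ is an exchange algorithm for (1.1).

*Part* (ii). Let $G$ be the ideal round, in which $x$ is replaced by an independent observation from $\nu_y$. We first recall its contraction.

The potential of $\lambda$ given $y$ is $(\gamma+\alpha)$-strongly convex. Run the Langevin diffusions for $y$ and $\tilde y$ from a common point with a common Brownian motion. Their distance $d$ satisfies $\dot d\le-(\gamma+\alpha)d+\gamma|y-\tilde y|$. Letting time tend to infinity gives a coupling of the two conditional laws at distance at most $\gamma|y-\tilde y|/(\gamma+\alpha)$.

Using the same normal vector to generate $y$ and $\tilde y$, we can thus couple two ideal chains so that their distance contracts almost surely by $\gamma/(\gamma+\alpha)$ in each round. Comparing the laws of $y$ and $\tilde y$ also gives $\|G(\lambda,\cdot)-G(\tilde\lambda,\cdot)\|\le\sqrt\gamma\,|\lambda-\tilde\lambda|/2$. By (C.1) and the choice of $n_0$,

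$$
\|G^{n_0}(\lambda,\cdot)-\pi\|\le\tfrac12\sqrt\gamma\,e^{-q}\big(|\lambda-\lambda^\circ|+\sqrt{k/\alpha}\big), \tag{C.2}
$$

where $\lambda^\circ$ is the posterior mode.

We next check the assumptions of Theorem 3.4. Condition (3.12) follows from (C2) and (C.1). Let $m_y=\nabla\log c_y$, and let $x^\circ$ be the mode of $\nu_y$. The map $x\mapsto x+m_y(x)$ is 2-Lipschitz and vanishes at $x^\circ$, so

$$
|m_y(0)|\le2|x|+2|x-x^\circ|.
$$

At the start of a round, $x\sim N(0,(\Lambda/\gamma)I)$. In equilibrium, moreover, $x$ has conditional law $\nu_y$ given $y$. By (5.1), with probability at least $1-2e^{-q}$,

$$
|m_y(0)|^2\le4(\sqrt2+1)^2(\sqrt k+\sqrt{2q})^2\le70(k+q). \tag{C.3}
$$

Couple the exact scheme with the ideal chain from a common start $\lambda\sim\pi$. By (3.13) and (C.3), they first disagree in any given round with probability at most $Cq^5\bar ke^{-q}$. With (C.2), this gives

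$$
D(K)\le\sqrt{\gamma k/\alpha}\;e^{-q}+Cn_0q^5\bar k\,e^{-q}\le C\kappa kq^8e^{-q}.
$$

The last expression is at most $\delta$ when $C_2$ is large. The number of draws is at most $Cn_0q^{13/4}(k+q)^{1/4}\le C\kappa k^{1/4}q^5$.

*Part* (iii). Couple the ideal chain from the given starting point with a stationary ideal chain, as above. By (5.1), with probability at least $1-e^{-q}$, their auxiliary variables satisfy $|y-\tilde y|\le C\sqrt{(k+q)/\alpha}$ in every round.

Direct differentiation gives $m_y(0)=\nabla V(y)/\sqrt\Lambda$, and $\nabla V$ is $(a+\beta)$-Lipschitz. Hence, by (C.1),

$$
|m_y(0)-m_{\tilde y}(0)|\le\sqrt{a+\beta}\,|y-\tilde y|\le C\sqrt{\kappa(k+q)} .
$$

Together with (C.3) for the stationary chain, this shows that $|m_y(0)|^2\le C_3\kappa(k+q)$ with probability at least $1-3e^{-q}$ in each round.

At the start of a round we still have $E|x|\le\sqrt{2k}$. By (3.14), the initialization scheme and the ideal chain can therefore be coupled to agree except with probability $Cn_0q^5\bar ke^{-q}$. Adding (C.2) bounds the total error by $C\kappa^2kq^8e^{-q}$, which is at most $\delta$ when $C_2$ is large. The larger value of $\bar k$ multiplies the number of draws by at most $C\kappa^{1/4}$. □
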